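\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newtheorem{definition}{\indent Definition}[section]

\newcommand{\code}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\lsf}{\mathsf{L}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\eps}{\varepsilon}

\title{Covering Codes in Ulam Metric:\\ an Erd\H{o}s--Szekeres Threshold at $\sqrt{2n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The minimum size of a permutation code of length $n$ and Ulam covering radius at most $n-c\sqrt n$ is studied, for constant $c$ and large $n$. First, for every $c<\sqrt2$, an explicit code is given whose size depends only on $c$. Second, for $\sqrt2<c<2$, the minimum size is shown to be of order $\ln n$, although the sphere-covering bound tends to one. Thus, when the two monotone orders in the Erd\H{o}s--Szekeres theorem are replaced by the best $M$ orders, with $M\to\infty$ and $M=o(\ln n)$, the guaranteed length rises from $\sqrt n$ to $(1+o(1))\sqrt{2n}$. It is also shown that the minimum size lies between two positive powers of $n$ in the Tracy--Widom window around $c=2$. The case $c=\sqrt2$ is left open.
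\end{abstract}

\section{Introduction}

Codes in the symmetric group are used to protect rankings against errors. In flash memories with rank modulation, a faulty cell may move to a distant place in the ranking. This led Farnoud, Skachek and Milenkovic~\cite{FSM} to study codes in the Ulam metric, where two permutations are close if they have a long common subsequence.

G\"olo\u{g}lu, Lember, Riet and Skachek~\cite{GLRS} connected these codes with the length $\lsf_n$ of a longest increasing subsequence of a random permutation. They wrote the Gilbert--Varshamov bound for distance $n-k+1$ as $1/P(\lsf_n\ge k)$, and evaluated it for $k=c\sqrt n$, $c>2$. This bound uses only one property of a maximal code: the balls of radius $n-k$ around its codewords cover the group. It is therefore a bound on covering codes, and one may ask how well the law of $\lsf_n$ predicts their size.

The question is also a form of the Erd\H{o}s--Szekeres problem~\cite{ES},~\cite{Steele}. Every permutation shares a subsequence of length at least $\sqrt n$ with the identity or with its reversal. On the other hand, almost every permutation shares $(2-o(1))\sqrt n$ symbols with the identity alone. The probabilistic bound thus suggests that a large constant number of codewords might guarantee any length $c\sqrt n$ with $c<2$.

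In this work, we show that the threshold for codes of bounded size is $c=\sqrt2$. Below it, rearranging and reversing a constant number of blocks of the identity gives a covering code. For fixed $c\in(\sqrt2,2)$ and large $n$, order $\ln n$ codewords are necessary and sufficient. In the Tracy--Widom window, the probabilistic bound is too small by a power of $n$.

Earlier work on the Ulam metric treats packings of large distance~\cite{BBH},~\cite{BZ} and sets of given diameter~\cite{DD},~\cite{SZG}. Covering codes for a fixed number of insertions or deletions in words are studied in~\cite{Lenz}. For $1<c<2$, we know of no earlier covering bounds other than the trivial lower bound $2$ and the upper bound $O(\ln n)$ given by a random code. Our results concern coverings, and they do not improve the best known bounds on the maximum size of a code with given minimum distance.

\section{Notation}

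Let $[n]\triangleq\{1,\ldots,n\}$. We regard the elements of the symmetric group $\Sn$ as words containing each symbol of $[n]$ once. The length of a longest common subsequence of $\sigma$ and $\pi$ is denoted by $\lsf(\sigma,\pi)$, and their Ulam distance is $n-\lsf(\sigma,\pi)$. If $\sigma$ is fixed and $\pi$ is uniformly random, then $\lsf(\sigma,\pi)$ has the law of $\lsf_n$.

\begin{definition}
For a real number $k\le n$, let $\cK(n,k)$ be the minimum size of a code $\code\subseteq\Sn$ such that every $\sigma\in\Sn$ satisfies $\lsf(\sigma,\pi)\ge k$ for some $\pi\in\code$. Equivalently, the \emph{covering radius} of $\code$ is at most $n-k$.
\end{definition}

For words $v$ and $w$, we write $vw$ for their concatenation and $w^r$ for the reversal of $w$.

\begin{definition}
Let $w$ be a word of distinct integers. Denote by $f_w(t)$ the maximum length of an increasing subsequence of $w$ whose terms are at most $t$. Put $\nabla f_w(t)\triangleq f_w(t+1)-f_w(t)\ge0$.
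\end{definition}

A \emph{$p$-random subset} of a set contains each element independently with probability $p$.

\section{Covering bounds for the Ulam metric}

\subsection{Known bounds}

We use the following facts about $\lsf_n$. For $0<c<2$, there is $\alpha(c)>0$ such that, for large $n$~\cite{DZ},
\begin{equation}\label{eq:low}
P(\lsf_n<c\sqrt n)\le e^{-\alpha(c)n}.
\end{equation}
For $c>2$~\cite{DZ},~\cite{Sep},
\begin{equation}\label{eq:up}
\lim_n\frac{\ln P(\lsf_n\ge c\sqrt n)}{\sqrt n}=-I(c),\qquad I(c)\triangleq 2c\cosh^{-1}(c/2)-2\sqrt{c^2-4}.
\end{equation}
For fixed real $t$, the probability $P(\lsf_n\ge2\sqrt n+tn^{1/6})$ has a limit in $(0,1)$~\cite{BDJ}. Finally, the estimate of Kim~\cite{Kim} implies that, for large $n$ and $1\le t\le n^{1/3}/20$,
\begin{equation}\label{eq:kim}
P(\lsf_n\ge2\sqrt n+tn^{1/6})\le\exp(-t^{3/2}).
\end{equation}

The next proposition is the standard pair of sphere-covering and random-coding bounds~\cite{CHLL}.

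\begin{proposition}\label{prop:std}
We have $\cK(n,k)\ge1/P(\lsf_n\ge k)$. If $M$ is an integer with $n!\,P(\lsf_n<k)^M<1$, then $\cK(n,k)\le M$. In particular, $\cK(n,k)\le 1+n\ln n/P(\lsf_n\ge k)$.
\end{proposition}
\begin{proof}
Each codeword covers a fraction $P(\lsf_n\ge k)$ of $\Sn$. The expected number of permutations left uncovered by $M$ independent uniform codewords is $n!\,P(\lsf_n<k)^M$.
\end{proof}

\subsection{New bounds}

\begin{theorem}\label{thm:main}
Let $c>0$ and $t\in\mathbb R$ be fixed, and let $n\to\infty$. The implied constants may depend on $c$ and $t$.
\begin{enumerate}
\item If $c<\sqrt2$, then $\cK(n,c\sqrt n)=O(1)$.
\item If $\sqrt2<c<2$, then $\cK(n,c\sqrt n)=\Theta(\ln n)$.
\item $\cK(n,2\sqrt n+tn^{1/6})$ is $\Omega(n^{1/6}/\sqrt{\ln n})$ and $O(n\ln n)$.
\item If $c>2$, then $\ln\cK(n,c\sqrt n)=(I(c)+o(1))\sqrt n$.
\end{enumerate}
\end{theorem}

Part 4 and the upper bounds in parts 2 and 3 follow directly from Proposition~\ref{prop:std} and the facts preceding it. The new statements are part 1 for $c>1$ and the lower bounds in parts 2 and 3. They follow from Propositions~\ref{prop:blocks}, \ref{prop:log} and~\ref{prop:tw}, respectively. Table~\ref{tab} compares the results with the sphere-covering bound.

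\begin{table}[ht]
\centering
\def\arraystretch{1.3}
\begin{tabular}{l|cc}
\hline\hline
$k$ & $1/P(\lsf_n\ge k)$ & $\cK(n,k)$\\ \hline
$c\sqrt n$, $\;c<\sqrt2$ & $1+o(1)$ & $\Theta(1)$\\
$c\sqrt n$, $\;\sqrt2<c<2$ & $1+o(1)$ & $\Theta(\ln n)$\\
$2\sqrt n+tn^{1/6}$ & $\Theta(1)$ & $n^{\Theta(1)}$\\
$c\sqrt n$, $\;c>2$ & $e^{(I(c)+o(1))\sqrt n}$ & $e^{(I(c)+o(1))\sqrt n}$\\ \hline\hline
\end{tabular}
\medskip
\caption{Minimum size of a code with covering radius at most $n-k$.}
\label{tab}
\end{table}

Letting $c$ approach $\sqrt2$ or $2$ from either side gives the following form of the theorem.

\begin{corollary}
Let $k(n,M)\triangleq\max_{|\code|\le M}\min_{\sigma\in\Sn}\max_{\pi\in\code}\lsf(\sigma,\pi)$, and let $M=M(n)$.
If $M\to\infty$ and $M=o(\ln n)$, then $k(n,M)=(1+o(1))\sqrt{2n}$. If $M/\ln n\to\infty$ and $\ln M=o(\sqrt n)$, then $k(n,M)=(2+o(1))\sqrt n$.
\end{corollary}

\section{Codes of bounded size}

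Let $N$ divide $n$, and cut the identity permutation into $N$ consecutive \emph{blocks} of equal length. The code $\code_N$ consists of all concatenations of these blocks, taken in any order, with each block read forwards or backwards. Thus $|\code_N|\le2^NN!$. The code $\code_1$ is the one in the Erd\H{o}s--Szekeres theorem.

\subsection{A counting inequality}

We adapt the labelling in Seidenberg's proof~\cite{Sei} of that theorem. Here a block and its reversal are appended to two different words.

\begin{lemma}\label{lem:label}
Let $v$, $w$ and $C$ be words, each consisting of distinct integers, such that no term of $C$ occurs in $v$ or $w$. Put $A\triangleq f_{vC}-f_v$ and $A'\triangleq f_{wC^r}-f_w$. For integers $t_0<t_1$, the number of terms of $C$ in $(t_0,t_1]$ is at most
\[
A(t_1)A'(t_1)+\sum_{t_0<t<t_1}\big(A(t)\nabla f_w(t)+A'(t)\nabla f_v(t)\big).
\]
\end{lemma}
\begin{proof}
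Label a term $y$ of $C$ by $(i,j)$, where $i$ and $j$ are the maximum lengths of increasing subsequences ending at $y$ in $vC$ and in $wC^r$. Any two terms appear in increasing order in $C$ or in $C^r$, so their labels differ. Moreover,
\[
f_v(y)<i\le f_{vC}(y),\qquad f_w(y)<j\le f_{wC^r}(y).
\]
For $y\in(t_0,t_1]$, let $t\le t_1$ be the largest integer with $f_v(t)<i$ and $f_w(t)<j$. Then $t\ge y$, so the displayed inequalities also hold at $t$. Given $t$, there are thus at most $A(t)$ choices for $i$ and $A'(t)$ choices for $j$. This accounts for the labels with $t=t_1$.

If $t<t_1$, then by maximality either $f_v(t)<i\le f_v(t+1)$ or $f_w(t)<j\le f_w(t+1)$. The number of such labels is at most the corresponding term of the sum.
\end{proof}

\subsection{Random rearrangement of the blocks}

\begin{proposition}\label{prop:blocks}
Let $q\ge7$ be an integer, and let $N=q^8$ divide $n$. For every $\sigma\in\Sn$ and a uniformly random $\pi\in\code_N$,
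\[
\sE\,\lsf(\sigma,\pi)\ge(1-6/q)\sqrt{2n}.
\]
\end{proposition}

For general $n\ge N$, apply this to the first $N\lfloor n/N\rfloor$ symbols and append the other symbols to every codeword. Taking $q$ large gives part 1 of Theorem~\ref{thm:main}.

\begin{proof}
Rename each symbol by its position in $\sigma$, so that $\lsf(\sigma,\pi)=f_\pi(n)$. Generate $\pi$ by a uniform order of the blocks and independent uniform directions. Let $\pi_x$ be its prefix of $x$ blocks. For integers $0\le x,y\le N$, put
\[
F(x,y)\triangleq f_{\pi_x}(yn/N),\qquad u(x,y)\triangleq\sE F(x,y),\qquad\Lambda\triangleq u(N,N).
\]
The function $u$ is non-decreasing in both variables, and we must bound $\Lambda$ from below. We first bound the product of its two growth rates near a point of the diagonal. We then sum along the diagonal.

\emph{The local estimate.} Put $m=q^6$ and $h=q^5$. Fix an integer $0\le z<N-N/q$, and let $t_0=zn/N$ and $t_1=(z+h)n/N$. Condition on $\pi_z$. There are $R=N-z\ge q^7$ remaining blocks. Let $Y$ be the total number of their terms in $(t_0,t_1]$, and put
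\begin{align*}
H_z&\triangleq\sE\big[F(z+m,z+h)-F(z,z)\mid\pi_z\big],\\
V_z&\triangleq\frac1m\sum_{i=0}^{m-1}\sE\big[F(z+i,z+h)-F(z+i,z)\mid\pi_z\big].
\end{align*}

Still conditionally on $\pi_z$, choose three independent words $v,w,C$. Each of $v$ and $w$ has the law of $\pi_{z+i}$, with $i$ uniform in $\{0,\ldots,m-1\}$. The word $C$ is a uniform remaining block, read in a uniform direction. Define $A$ and $A'$ as in Lemma~\ref{lem:label}, but set $A=0$ if the block of $C$ occurs in $v$, and $A'=0$ if it occurs in $w$.

Given that $v$ has $z+i$ blocks and avoids the block of $C$, the pair $(v,vC)$ has the law of $(\pi_{z+i},\pi_{z+i+1})$. Averaging over $i$, we obtain for $t_0\le t\le t_1$ that
\[
\sE[A(t)\mid\pi_z]\le\frac1m\,\sE\big[f_{\pi_{z+m}}(t)-f_{\pi_z}(t)\mid\pi_z\big]\le\frac{H_z}{m}.
\]
The same holds for $A'$, since $C^r$ has the law of $C$. Now $A$ is independent of $w$, and $A'$ is independent of $v$. Hence the sum in Lemma~\ref{lem:label} has conditional expectation at most $2H_zV_z/m$.

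Since $C$ has only $n/N$ terms, the first term in that lemma may be replaced by
\[
\min\{n/N,\,A(t_1)A'(t_1)\}\le\tfrac12\sqrt{n/N}\,\big(A(t_1)+A'(t_1)\big).
\]
Given $C$, both $v$ and $w$ avoid its block with probability at least $1-2m/R\ge1-2/q$. The lemma applies on this event, and therefore
\begin{equation}\label{eq:prod}
\Big(1-\frac2q\Big)\frac YR\le\frac{H_z}{m}\Big(2V_z+\sqrt{n/N}\Big).
\end{equation}

Now let $\pi_z$ be random. The variable $Y$ is a sum of $R$ numbers in $[0,n/N]$, sampled without replacement, and $\sE Y=Rhn/N^2$. Thus $Z\triangleq Y/\sE Y$ has variance at most $N/(Rh)\le q^{-4}$, and $\sE\sqrt Z\ge1-\sE|Z-1|\ge1-q^{-2}$. By~(\ref{eq:prod}) and the inequality of arithmetic and geometric means,
\[
\frac{H_z}{m}+\frac{V_z}{h}+\frac{\sqrt{n/N}}{2h}\ge\frac{\sqrt{2n}}{N}\sqrt{(1-2/q)Z}.
\]
The third term on the left equals $\sqrt n/(2qN)$. Taking expectations gives
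\begin{equation}\label{eq:local}
\frac{\sE H_z}{m}+\frac{\sE V_z}{h}\ge\Big(1-\frac3q\Big)\frac{\sqrt{2n}}{N}.
\end{equation}

\emph{Summation along the diagonal.} Let $\bar u(x,y)$ be the average of $u(x+i,y+j)$ over $0\le i<m$ and $0\le j<h$. All arguments below are at most $N$, since $m+h\le N/q$. We have
\begin{align*}
\bar u(z,z+1)-\bar u(z,z)&=\sE V_z/h,\\
\bar u(z+1,z+1)-\bar u(z,z+1)&\ge\frac{u(z+m,z)-u(z,z+h)}{m}\ge\frac{\sE H_z-e_z}{m},
\end{align*}
where
\[
e_z\triangleq\big[u(z+m+h,z+h)-u(z+m,z)\big]+\big[u(z+h,z+h)-u(z,z)\big].
\]
Each bracket is an increment, over $h$ steps, of a non-decreasing sequence in $[0,\Lambda]$. Hence $\sum_ze_z\le2h\Lambda$. Summing~(\ref{eq:local}) over the $N-N/q$ values of $z$, we obtain
\[
\Big(1-\frac1q\Big)\Big(1-\frac3q\Big)\sqrt{2n}\le\Lambda+\frac{2h}{m}\Lambda=\Big(1+\frac2q\Big)\Lambda,
\]
which implies the claim.
\end{proof}

\section{Probabilistic lower bounds}

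Sections~\ref{sec:zig}--\ref{sec:end} prove the following converse to Proposition~\ref{prop:blocks}.

\begin{proposition}\label{prop:log}
For every $c>\sqrt2$ there is $\gamma>0$ such that the following holds for large $n$. If $\code\subseteq\Sn$ and $|\code|\le\gamma\ln n$, then some $\sigma\in\Sn$ satisfies $\lsf(\sigma,\pi)<c\sqrt n$ for all $\pi\in\code$.
\end{proposition}

Plot each symbol with its position in a codeword as abscissa and its position in $\sigma$ as ordinate. We choose $\sigma$ so that, for every codeword at once, a thin horizontal strip of this picture consists of about $\ell$ narrow vertical zigzags. An increasing sequence gains about one point for each zigzag that it crosses. It gains half a point for each of the $n/\ell$ levels that it climbs. The total $\ell+n/(2\ell)$ equals $\sqrt{2n}$ when $\ell=\sqrt{n/2}$.

\subsection{Zigzag lines}\label{sec:zig}

Let $s$ be a positive integer. An \emph{entry} consists of a horizontal position and a height in $[0,s+1)$. A \emph{chain} is a sequence of entries with strictly increasing positions and non-decreasing heights.

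\begin{definition}
A \emph{zigzag line} with phase $\theta\in\mathbb R/2\mathbb Z$ is a possibly empty set of entries with distinct heights, each congruent to $\theta$ or to $\theta+1$ modulo $2$. Every entry of the first kind must lie to the right of every entry of the second kind.
\end{definition}

\begin{lemma}\label{lem:zig}
Consider $\nu$ zigzag lines in disjoint intervals of positions, with phases $\theta_1,\ldots,\theta_\nu$ from left to right. Let $d_j\in(1,3]$ be congruent to $\theta_{j-1}-\theta_j$ modulo $2$. Every chain in their union has length at most $s/2+3+\frac12\sum_{j=2}^\nu d_j$.
\end{lemma}
\begin{proof}
Choose a real $a_1\equiv\theta_1$ and put $a_j=a_{j-1}-d_j$, so that $a_j\equiv\theta_j$. Give an entry of height $t$ on line $j$ the rank $r=\lfloor(t-a_j)/2\rfloor$. Then $t-a_j\in\{2r,2r+1\}$. We show that ranks strictly increase along a chain.

If two entries on one line have equal rank, the higher one lies to the left, so they cannot both belong to the chain. If the entry is preceded by one of height $t'\le t$ on a line $j'<j$, then
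\[
t'-a_{j'}\le t-a_{j-1}<t-a_j-1\le2r,
\]
so the earlier rank is less than $r$. All ranks lie between $-a_1/2-1$ and $(s+1-a_\nu)/2$, and the bound follows.
\end{proof}

\subsection{Zigzags for all codewords at once}

Fix $0<\eps<1/10$, and put $\lambda=10/\eps^2$ and $\ell=\sqrt{n/2}$. We choose, in this order, a large integer $s$, a large integer $Q$, a small $\omega>0$ and a small $\gamma>0$. Then we let $n$ be large and $|\code|\le\gamma\ln n$. Unless stated otherwise, implied constants may depend on $\eps,s,Q,\omega$, but not on $\gamma$, $n$ or $\code$.

Cut each codeword into consecutive \emph{columns} of $\lfloor\omega\sqrt n\rfloor$ symbols. Group consecutive columns into \emph{segments} of $a$ symbols, where $a$ is chosen so that
\[
\nu_0\triangleq\ell a/n\in[\eps s/2,\eps s].
\]
The last column and the last segment may be shorter. There are $O(\gamma\sqrt n\ln n)$ columns in all the codewords together.

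Let $\Omega\subseteq[n]$ and $0<p\le1/(\eps\sqrt n)$. We construct a random sequence of subsets $R_0,\ldots,R_{s-1}$ of $\Omega$, called a \emph{bundle} with $s$ \emph{rows}. The use of conditionally independent samples is in the spirit of dependent random choice~\cite{FS}.

\begin{enumerate}
\item Let $X_0$ be a $p$-random subset of $\Omega$. Its \emph{profile} $W$ lists the numbers $|X_0\cap B|$ for all columns $B$ of all codewords. Let $X_1$ be a conditionally independent copy of $X_0$ given $W$.
\item Give each symbol $x$ the weight $q_x\triangleq P(x\in X_0\mid W)$. Call $x$ \emph{heavy} if $q_x>n^{-1/4}$, and \emph{light} otherwise. In each column with $|X_0\cap B|=1$, the weights sum to one. Divide its light symbols, in their order in the codeword, into at most $Q+1$ consecutive \emph{bins}, each of weight at most $1/Q+n^{-1/4}$. Use a rule that depends only on $W$.
\item For a set $X$ with profile $W$, define the \emph{refined profile} $W^+(X)$. It records $W$ and, for each column as in step 2, the bin containing the unique element of $X$ in that column, or the fact that this element is heavy.
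\item Given $X_0$ and $X_1$, sample the rows independently. Row $R_i$ is a $p$-random subset conditioned to have refined profile $W^+(X_0)$ if $i$ is even, and $W^+(X_1)$ if $i$ is odd.
\end{enumerate}

Unconditionally, each row is a $p$-random subset of $\Omega$, and all rows have profile $W$. The next lemma is where the logarithmic size of the code is needed.

\begin{lemma}\label{lem:ent}
The expected number of heavy symbols in a row, and the expected size of the intersection of two different rows, are $O(n^{1/4}+\gamma\sqrt n)$.
\end{lemma}
\begin{proof}
Let $V$ be either $W$ or $W^+(X_0)$. Each column count has mean at most $\omega/\eps\le1$, and hence bounded entropy. Each bin record takes at most $Q+2$ values. Thus the entropy of $V$ is $H(V)=O(\gamma\sqrt n\ln n)$.

Put $r_x=P(x\in X_0\mid V)$. Since the events $x\in X_0$ are independent, subadditivity of conditional entropy gives
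\[
\sum_{x\in\Omega}\sE\,D(r_x\|p)\le H(X_0)-H(X_0\mid V)\le H(V),
\]
where $D$ is the binary relative entropy. It is non-negative, and for $r>n^{-1/4}$ it satisfies $D(r\|p)\ge r\ln\frac{r}{ep}\ge\frac r5\ln n$. Therefore
\[
\sE\sum_xr_x\mathbf 1\{r_x>n^{-1/4}\}=O(\gamma\sqrt n),\qquad
\sE\sum_xr_x^2\le n^{-1/4}pn+O(\gamma\sqrt n).
\]
The first estimate, with $V=W$, counts the heavy symbols. The second bounds the expected intersection. There we take $V=W$ for rows of opposite parity, and $V=W^+(X_0)$ for rows of equal parity.
\end{proof}

\subsection{Construction of the permutation}

We build $\sigma$ from left to right in $T\triangleq\lfloor(1-\eps)n/(s\ell)\rfloor\le2\ell/s$ stages. Put $n_\tau=n-\tau s\ell$, so that $n_\tau\ge\eps n$ for $0\le\tau\le T$. Let $\Omega_\tau$ be the set of symbols available at stage $\tau$, with $\Omega_0=[n]$.

At stage $\tau$, sample $Q$ independent bundles from $\Omega_\tau$ with $p=\ell/(Qn_\tau)$. Label them by $\kappa=0,\ldots,Q-1$, and independently choose uniform bits $\xi_\kappa$. Row $i$ of bundle $\kappa$ receives the height
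\[
i+\xi_\kappa+\kappa/Q\in[0,s+1).
\]
Go through the rows in order of height. Append the light symbols of each row to $\sigma$ in any order, skipping symbols that are already placed.

Given the past, each $x\in\Omega_\tau$ is placed at this stage with some probability $\rho_x\le Qsp$. If $x$ is not placed, \emph{discard} it with probability $(Qsp-\rho_x)/(1-\rho_x)$, using an independent coin. These are the equalizing coin flips of the semi-random method~\cite{MR}. Obtain $\Omega_{\tau+1}$ by removing the placed and the discarded symbols. Each available symbol then survives with probability exactly
\begin{equation}\label{eq:surv}
1-Qsp=n_{\tau+1}/n_\tau.
\end{equation}
After the last stage, append $\Omega_T$ and all discarded symbols to $\sigma$, in a uniformly random order.

Call $\Omega_\tau$ \emph{balanced} if $|\Omega_\tau\cap S|\le(1+\eps)an_\tau/n$ for every segment $S$ of every codeword.

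\begin{lemma}\label{lem:bal}
With probability at least $1/2-o(1)$, the sets $\Omega_0,\ldots,\Omega_T$ are all balanced, and at most $3\eps n$ symbols are appended after the last stage.
\end{lemma}
\begin{proof}
Fix a segment $S$. By~(\ref{eq:surv}), $Z_\tau\triangleq|\Omega_\tau\cap S|/n_\tau$ is a martingale, and $Z_0\le a/n$. Condition on the past, and let $G\ge0$ be the number of symbols removed from $S$ at stage $\tau$. Then $Z_{\tau+1}-Z_\tau=(\sE G-G)/n_{\tau+1}$.

Since $a=\Theta(\sqrt n)$, the variable $G$ is bounded by a sum of $Qs+1$ binomial variables of bounded mean: one for each row and one for the coins. So $\sE G^2=O(1)$. For $\theta\ge0$, non-negativity of $G$ gives $\sE e^{\theta(\sE G-G)}\le e^{\theta^2\sE G^2/2}$. We apply this at every stage with $\theta=n^{3/4}/n_{\tau+1}=O(n^{-1/4})$. As $T=O(\sqrt n)$, we obtain
\[
\sE\exp\big(n^{3/4}(Z_\tau-Z_0)\big)=O(1).
\]
Hence $P(Z_\tau>(1+\eps)a/n)\le\exp(-\Omega(n^{1/4}))$. A union bound shows that all the sets are balanced with probability $1-o(1)$. In that case $|\Omega_T|\le2\eps n$.

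The expected number of symbols discarded at a stage equals the expected total size of the rows minus the expected number of symbols placed. This difference comes from heavy symbols and from repetitions. Rows of different bundles have expected intersection at most $p^2n=O(1)$. By Lemma~\ref{lem:ent}, the expected number of discards over all stages is thus $O(n^{3/4}+\gamma n)$. This is at most $\eps n/2$ for small $\gamma$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Estimate for one stage}

\begin{lemma}\label{lem:stage}
Condition on the stages before $\tau$, and suppose that $\Omega_\tau$ is balanced. Let $S$ be a union of $g\ge1$ consecutive segments of a codeword $\pi$, and put $\bar\nu=g\nu_0$. Let $Y$ be the maximum length of a common subsequence of $\pi$ and $\sigma$ made of symbols of $S$ placed at stage $\tau$. Then
\[
\sE\exp\Big(\frac\lambda s\big(Y-(1+3\eps)(\bar\nu+s/2)\big)\Big)\le2.
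\]
\end{lemma}
\begin{proof}
Each light symbol of $S$ in each row gives an entry, consisting of its position in $\pi$ and the height of the row. Then $Y$ is at most the maximum length of a chain of these entries.

Let $X_0^\kappa$ be the set $X_0$ of bundle $\kappa$. For a column $B$ of $\pi$ inside $S$, put $\mu_B=\sum_\kappa|X_0^\kappa\cap B|$. These are independent binomial variables. Their means $m_B$ satisfy
\[
m_B\le\omega/\eps,\qquad\sum_Bm_B=Qp\,|\Omega_\tau\cap S|\le(1+\eps)\bar\nu.
\]
Call $B$ \emph{clean} if $\mu_B=1$. A clean column meets just one bundle, whose label we assign to it, and it contains one symbol of each row of that bundle. Let $Y_1$ be the maximum length of a chain in the clean columns. Let $Y_2$ be the number of entries in the other columns. Then $Y\le Y_1+Y_2$.

We have $Y_2\le s\sum_B\mu_B\mathbf 1\{\mu_B\ge2\}$ and $P(\mu_B=j)\le m_B^j/j!$. For small $\omega$, it follows that
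\[
\sE e^{2\lambda Y_2/s}\le\prod_B\big(1+e^{4\lambda}m_B^2\big)\le\exp\big(2e^{4\lambda}\omega\bar\nu/\eps\big)\le e^{2\lambda\eps\bar\nu/s}.
\]
By the Cauchy--Schwarz inequality, it remains to prove
\begin{equation}\label{eq:Y1}
\sE\exp\Big(\frac{2\lambda}s\big(Y_1-(1+2\eps)(\bar\nu+s/2)\big)\Big)\le2.
\end{equation}
Let $\nu$ be the number of clean columns, and let $J\le\nu$ be the largest number of them met by one chain. A step within a clean column raises the height by at least one. Therefore
\begin{equation}\label{eq:crude}
Y_1\le J+s\le\nu+s.
\end{equation}

\emph{Case 1: $\bar\nu>10s/\eps$.} Suppose that $J\ge j$. Take one entry of the chain in each of $j$ clean columns. Their heights form a non-decreasing sequence in a set of $(s+1)Q$ values, and their fractional parts determine the labels $\kappa_1,\ldots,\kappa_j$. There are also $j$ symbols of $\Omega_\tau\cap S$ which, read from left to right, lie in $X_0^{\kappa_1},\ldots,X_0^{\kappa_j}$. Hence, for $j\ge\bar\nu$ and $s,Q\ge100$,
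\[
P(J\ge j)\le\binom{(s+1)Q+j}{j}\binom{|\Omega_\tau\cap S|}{j}p^j
\le\Big(\frac{2e^2\bar\nu}{j}\Big(\frac{s+1}{j}+\frac1Q\Big)\Big)^j\le e^{-j}.
\]
Since $s\le\eps\bar\nu$, the left side of~(\ref{eq:Y1}) is at most $1+\sum_{j>\bar\nu}e^{-j+2\lambda j/s}$. This is at most $2$ for large $s$.

\emph{Case 2: $\bar\nu\le10s/\eps$.} The variable $\nu$ is at most the binomial variable $\sum_B\mu_B$. By~(\ref{eq:crude}), for $s\ge4\lambda$,
\[
\sE e^{4\lambda Y_1/s}\le\exp(4\lambda+160\lambda/\eps),
\]
a bound that depends only on $\eps$. By the Cauchy--Schwarz inequality, (\ref{eq:Y1}) follows if the probability of
\begin{equation}\label{eq:bad}
Y_1>(1+2\eps)(\bar\nu+s/2)
\end{equation}
can be made arbitrarily small by taking $s$, then $Q$, and then $n$ large. We exclude three events. Subscripts of $O$ list the only parameters on which the constant depends.

First, by Chebyshev's inequality, $\nu\le(1+\eps)\bar\nu+\eps s/4$ except with probability $O_\eps(1/s)$.

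Second, given all $\mu_B$, the labels $\kappa_1,\ldots,\kappa_\nu$ of the clean columns are independent and uniform. They are therefore distinct except with probability $O_{\eps,s}(1/Q)$. Given all the profiles, the elements of $X_0$ and $X_1$ in a clean column share a bin with probability at most $1/Q+n^{-1/4}$. If they do not, the entries of the even rows and those of the odd rows lie in different bins, or one of these two sets is empty. Thus, except with probability $O_{\eps,s}(1/Q+n^{-1/4})$, the labels are distinct and the entries of the $j$-th clean column form a zigzag line with phase
\[
\theta_j=\kappa_j/Q+\xi_{\kappa_j}+o_j.
\]
Here $o_j\in\{0,1\}$ is determined by the bundles, without reference to the bits $\xi_\kappa$.

Third, write the numbers of Lemma~\ref{lem:zig} as $d_j=1+y_j+b_j$, with $y_j\in(0,1]$ and $b_j\in\{0,1\}$. We have $y_j\equiv(\kappa_{j-1}-\kappa_j)/Q$ modulo $1$. Given all $\mu_B$, the $y_j$ are thus independent and uniform on $\{1/Q,2/Q,\ldots,1\}$. Given bundles for which the second condition holds, the $b_j$ are independent uniform bits. Since $\nu=O_\eps(s)$, Chebyshev's inequality shows that, for large $Q$, each of $\sum y_j$ and $\sum b_j$ is at most $\nu/2+\eps s/4$, outside a further event of probability $O_\eps(1/s)$.

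Outside these events, Lemma~\ref{lem:zig} gives
\[
Y_1\le s/2+3+\nu+\eps s/4\le s/2+3+(1+\eps)\bar\nu+\eps s/2.
\]
This excludes~(\ref{eq:bad}) when $s\ge6/\eps$.
\end{proof}

\subsection{Combining the stages}\label{sec:end}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Fix $\pi\in\code$. It has $U=\lceil\ell/\nu_0\rceil$ segments. For any common subsequence of $\pi$ and $\sigma$, there are indices $1=j_0\le j_1\le\cdots\le j_T=U$ such that its symbols from stage $\tau$ lie in the segments $j_\tau,\ldots,j_{\tau+1}$. There are at most $2^{U+T}$ such sequences of indices.

Fix one of them, and let $Y^{(\tau)}$ and $\bar\nu_\tau$ be the corresponding quantities in Lemma~\ref{lem:stage}. For large $n$,
\[
\sum_\tau(\bar\nu_\tau+s/2)\le\nu_0(U+T)+Ts/2\le(2+3\eps)\ell.
\]
Apply Lemma~\ref{lem:stage} successively to the stages, and then Markov's inequality. The probability that all $\Omega_\tau$ are balanced and
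\[
\sum_\tau Y^{(\tau)}>(1+3\eps)(2+3\eps)\ell+\eps\ell
\]
is at most $2^Te^{-\lambda\eps\ell/s}=2^Te^{-10\ell/(\eps s)}$. Since $U+2T\le3\ell/(\eps s)$, the union over all sequences and all codewords has probability $o(1)$.

A uniformly ordered set of at most $3\eps n$ symbols has a common subsequence of length $j$ with a given codeword with probability at most $(3e^2\eps n/j^2)^j$. For $j=\lceil9\sqrt{\eps n}\rceil$, this is at most $e^{-j}$. By Lemma~\ref{lem:bal}, with positive probability every $\pi\in\code$ therefore satisfies
\[
\lsf(\sigma,\pi)\le(2+11\eps)\ell+9\sqrt{\eps n}\le\big(\sqrt2+8\eps+9\sqrt\eps\big)\sqrt n.
\]
For small enough $\eps$, this is less than $c\sqrt n$.
\end{proof}

\subsection{Bound in the Tracy--Widom window}

Near $2\sqrt n$, a small bias in the positions of the symbols suffices.

\begin{proposition}\label{prop:tw}
There is an absolute constant $C$ such that, for large $n$ and every code $\code\subseteq\Sn$ of size $M\ge1$, some $\sigma\in\Sn$ satisfies
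\[
\max_{\pi\in\code}\lsf(\sigma,\pi)\le2\sqrt n-\frac{\sqrt n}{32M^2}+Cn^{1/6}\ln n.
\]
\end{proposition}
\begin{proof}
In this proof, implied constants are absolute. Put $\eta=n^{1/6}\ln n$, $\beta=1/(4M)$ and $\delta=\beta^2/2$. \emph{We prove the statement under the additional restriction $M\le n$; it is claimed and used only in that range.}

For each symbol $x$, choose a set $S_x\subseteq[0,1]$ of measure $1/2$ that contains every $y\in[0,1]$ with $|y-\pi^{-1}(x)/n|<\beta$ for some $\pi\in\code$. Give the symbols independent heights $y_x$, with density $1-\delta$ on $S_x$ and $1+\delta$ elsewhere. Let $\sigma$ list the symbols by height.

If $Z$ is binomial with at most $n$ trials, then $\sqrt Z\le\sqrt{\sE Z}+\ln n$, except with probability smaller than every power of $n$. Apply~(\ref{eq:kim}) with $t=\ln n$ when $Z\ge n^{1/6}$, and use $\lsf_Z\le Z$ otherwise. With the same kind of exceptional probability,
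\begin{equation}\label{eq:bin}
\lsf_Z\le2\sqrt{\sE Z}+2\eta.
\end{equation}
We use~(\ref{eq:bin}) only polynomially many times, so all its instances can be assumed to hold together.

Fix $\pi\in\code$, and consider the points $(\pi^{-1}(x)/n,y_x)$. In the strip $\{(a,b):|a-b|<\beta\}$, the heights have density $1-\delta$. The points in the strip can thus be coupled with a subset of the points obtained by keeping each symbol with probability $1-\delta$ and giving it a uniform height. By~(\ref{eq:bin}), an increasing sequence inside the strip has length at most $2\sqrt{(1-\delta)n}+2\eta$.

The same coupling, with density $1+\delta$, applies to any rectangle of height at most $2/3$ whose corners have coordinates in $\frac1n\mathbb Z$. Rounding the corners outwards extends it to all rectangles of height at most $1/2$. An increasing sequence in a taller rectangle can be split at the middle height, and the two bounds added by the Cauchy--Schwarz inequality. Hence every rectangle of area $z$ in the unit square contains no increasing sequence longer than $2\sqrt{(1+\delta)nz}+O(\eta)$.

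If an increasing sequence passes through a point $(a,b)$ outside the strip, its length is therefore at most
\[
2\sqrt{(1+\delta)n}\,\Big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Big)+O(\eta).
\]
The expression in parentheses is at most $\sqrt{1-(a-b)^2}\le\sqrt{1-2\delta}$. In both cases, the length is at most $2\sqrt{(1-\delta)n}+O(\eta)\le2\sqrt n-\delta\sqrt n+O(\eta)$, and $\delta=1/(32M^2)$.
\end{proof}

The restriction $M\le n$ must be read as part of Proposition~\ref{prop:tw}, and it does not affect Theorem~\ref{thm:main}. Indeed, a code with covering radius at most $n-2\sqrt n-tn^{1/6}$ either has more than $n$ codewords, or satisfies $\sqrt n/(32M^2)=O(n^{1/6}\ln n)$. In both cases $M=\Omega(n^{1/6}/\sqrt{\ln n})$. This completes the proof of Theorem~\ref{thm:main}.

We have not determined the order of $\cK(n,\sqrt{2n})$, nor the exponent of $n$ in the Tracy--Widom window.

\end{document}
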